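# MULTIPLICATIVE SCHWARZ ITERATIONS FOR SYMMETRIC M-MATRICES FOLLOW A DISCRETE HEAT FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an irreducible symmetric $M$-matrix, singular or not. Let $T$ be the multiplicative Schwarz iteration matrix with exact solves on any sequence of subdomains covering the unknowns. It is shown that there is a nonnegative diagonal matrix $W$, obtained by lumping the induced splitting, such that
$$\|T^k-((A+W)^{-1}W)^k\|_A\le 7/\sqrt k\qquad\text{for all }k\ge1 .$$
Thus the iteration follows the implicit Euler scheme for $W\dot u=-Au$, with an error bound independent of the matrix and of the number, overlap, and order of the subdomains. The order $k^{-1/2}$ is optimal. The symmetrized preconditioner $\bar M$ and its own diagonal matrix $\bar W$ satisfy $\bar W\preceq\bar M\preceq\bar W+A$. Consequences include two-sided estimates for all eigenvalues, comparison theorems with error terms for the nonsymmetrized iteration on singular problems, a bound by the additive Schwarz condition number with no coloring constant, and a characterization of the two-level rate within a factor of two.

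**Key words.** multiplicative Schwarz, additive Schwarz, singular $M$-matrices, graph Laplacians, convergence factor, mass lumping, comparison theorems, coarse grid correction

**AMS subject classifications.** 65F10, 65N55, 15B48

## 1. Introduction

The multiplicative Schwarz method solves a linear system $Ax=b$ by correcting the unknowns of one subdomain after another; see, e.g., [19]. Nabben and Szyld [17] gave an algebraic proof of its convergence for symmetric positive semidefinite matrices whose proper principal submatrices are definite, as happens for Neumann and periodic problems. For the additive method they also showed how overlap, the number of blocks, and inexact solves affect the convergence factor. They noted that these comparisons fail for the multiplicative method, and that no explicit form of the splitting it induces was available to them.

This leaves the question of what that splitting looks like, and hence of what determines the rate. For nonsingular $M$-matrices, much can be read off from Perron–Frobenius theory [2], [16]. In the singular case the Perron root is one, and the rate depends on the rest of the spectrum [15]. The identity of Xu and Zikatanov [21], and its semidefinite version [14], give the energy norm of one sweep exactly, as an extremum over all decompositions of all vectors. The usual estimates of this extremum use a partition of unity and a weighted Poincaré inequality; see [4], [6], [19], and [13] for recent algebraic work. They are upper bounds, with constants that depend on how many subdomains overlap.

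In this paper we answer the question for irreducible symmetric $M$-matrices, a class which contains the Laplacians of all connected weighted graphs. Let $A=M-N$ be the splitting induced by a sweep with exact local solves. Let $W$ be the diagonal matrix that acts as $N$ does on the null vector of $A$ (on a Perron vector of the iteration, if $A$ is nonsingular). We prove that $N-W$ is small in a precise sense, with constant one. For the symmetrized sweep, the preconditioner lies between its diagonal matrix $\bar W$ and $\bar W+A$ (section 4).

It follows that $k$ sweeps differ by at most $7/\sqrt k$, in the energy norm, from $k$ implicit Euler steps for the heat equation with mass matrix $W$ (section 5). A weighted Poincaré constant therefore gives the worst-case number of sweeps for a fixed tolerance, including its leading coefficient. It also determines the convergence factor, up to an error term which is absolute for the symmetrized method and logarithmic in the dimension otherwise (section 6). We then treat inexact local solvers (section 7), overlap and the number of blocks for singular matrices (section 8), the additive method (section 9), and coarse grid corrections (section 10).

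The closest earlier results that we know concern point relaxation. Garabedian [7] interpreted relaxation on a fine uniform grid as a time-dependent differential equation. The theory of Kahan and Varga relates Gauss–Seidel in any ordering to Jacobi for Stieltjes matrices; see [20]. The equivalence of symmetric Gauss–Seidel with a diagonal matrix is a standard tool in algebraic multigrid [22]. In these cases $N$ is explicit. With overlapping or repeated subdomains, $N$ can be dense and have entries of both signs. We control it by an inequality for complex right-hand sides (section 3), which we expand to second order at a positive vector. No geometry, periodicity, or separation of scales is used. The sign condition on $A$ cannot simply be dropped (Example 4.4).

## 2. The algebraic representation and notation

Inequalities $\le$, moduli, and quotients of vectors are taken entrywise, while $\preceq$ is the semidefinite order. For $K\succeq O$ we write $\|u\|_K^2=u^*Ku$.

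Except in Example 4.4, we assume the following.

* The matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric, positive semidefinite, and irreducible, with nonpositive off-diagonal entries.
* The subdomains $S_1,\dots,S_p$ are nonempty proper subsets of $\{1,\dots,n\}$ which cover it. They may overlap and be repeated arbitrarily.

Then every proper principal submatrix of $A$ is positive definite with a nonnegative inverse. Moreover, either $A^{-1}>O$, or the null-space $\mathcal N(A)$ is spanned by a positive vector [3, Ch. 6].

Let $R_i$ be the restriction to $S_i$, and set
$$E_i=R_i^TR_i,\qquad G_i=R_i^T(R_iAR_i^T)^{-1}R_i\ge O,\qquad P_i=G_iA .$$
If $r\ge0$, then $r-AG_ir$ is zero on $S_i$ and at least $r$ elsewhere. Hence $I-AG_i$ and its transpose $I-P_i$ are nonnegative.

A *sweep* applied to $r\in\mathbb C^n$ is the recursion
$$r_0=r,\qquad v_i=G_ir_{i-1},\qquad r_i=r_{i-1}-Av_i,\qquad i=1,\dots,p. \tag{2.1}$$
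The correction $v_i$ is supported in $S_i$, and the residual $r_i$ vanishes there. The total correction $d=\sum_iv_i$ defines a matrix $B$ by $d=Br$. We have $B\ge O$ and $I-AB\ge O$, and the iteration matrix is
$$T=(I-P_p)\cdots(I-P_1)=I-BA .$$
Expanding (2.1) shows that reversing the order of the subdomains replaces $B$ by $B^T$.

Since $v_i^*r=v_i^*A(v_1+\dots+v_i)$, we have
$$2\operatorname{Re}d^*r-\|d\|_A^2=\sum_i\|v_i\|_A^2 .$$
The right-hand side vanishes only if every $v_i$ does, and then $r=0$. Thus $B$ is nonsingular. Put
$$M=B^{-1},\qquad N=M-A,\qquad D=M+M^T-A .$$
In (2.1) we then have
$$r=Md,\qquad r_p=Nd,\qquad \sum_i\|v_i\|_A^2=\|d\|_D^2, \tag{2.2}$$
and $D\succ O$. The reversed sweep has the matrices $M^T$, $N^T$, $D$, and $T^*=I-B^TA$.

We regard iteration matrices as operators on $\mathcal X=\mathbb R^n/\mathcal N(A)$, with the inner product $\langle u,w\rangle=w^TAu$ and operator norm $\|\cdot\|_A$. Let $n'=\dim\mathcal X$. The adjoint of $T$ is $T^*$, and
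$$\|u\|_A^2-\|Tu\|_A^2=\|(I-T)u\|_D^2, \tag{2.3}$$
with the same identity for $T^*$. Hence $\|T\|_A<1$. The *convergence factor* $\gamma(T)$ is the spectral radius of $T$ on $\mathcal X$.

The symmetrized method is the sweep over $S_1,\dots,S_p,\dots,S_1$. Its matrices carry a bar. Thus $\bar T=T^*T$ and $\bar B=B+B^T-B^TAB=B^TDB$. Using $M=D-N^T$, we obtain
$$\bar M=MD^{-1}M^T=A+\bar N,\qquad \bar N=N^TD^{-1}N. \tag{2.4}$$
Since $\|f\|_D^2\le2f^TMf\le2\|f\|_D\|f\|_{\bar M}$ for real $f$, we have
$$A\preceq\bar M,\qquad D\preceq4\bar M. \tag{2.5}$$

**LEMMA 2.1.** *There is a vector $z>0$ with $Tz=\rho(T)z$, $Az\ge0$, and $Nz\ge0$, where $\rho(T)$ is the spectral radius on $\mathbb R^n$. If $A$ is singular, then $Az=0$.*

*Proof.* The nonnegative matrix $I-AB=MTM^{-1}$ has an eigenvector $b\ge0$ for the eigenvalue $\rho=\rho(T)$. Let $z=Bb$, which is nonnegative and nonzero. Then $Tz=\rho z$, $Az=(1-\rho)b$, and $Nz=\rho b$. If $A$ is singular, then $\rho=1$, so $z$ is a null vector and is positive. Otherwise $\rho<1$ and $z=(1-\rho)A^{-1}b>0$. ∎

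We fix such a vector and define
$$W=\operatorname{diag}(Nz/z)\succeq O,\qquad H=(A+W)^{-1}W. \tag{2.6}$$
Here $A+W\succ O$, because $Wz=Mz\ne0$ in the singular case. For a graph Laplacian, $W$ holds the row sums of $M$. The matrix $H$ performs one implicit Euler step of unit length for $W\dot u=-Au$.

On $\mathcal X$, $H$ is self-adjoint with eigenvalues $\tau_j/(1+\tau_j)$, where $\tau_1\ge\dots\ge\tau_{n'}\ge0$ are the finite eigenvalues of $Wu=\tau Au$. In particular, $\tau_1$ is the weighted Poincaré constant
$$\tau_1=\max_{u\notin\mathcal N(A)}\ \min_{v\in\mathcal N(A)}\frac{\|u-v\|_W^2}{\|u\|_A^2}. \tag{2.7}$$
The same construction for the symmetrized sweep gives $\bar z$, $\bar W$, $\bar H$, and $\bar\tau_j$.

## 3. Inequalities for the moduli of the residuals

For a sweep applied to a complex vector, let
$$m_i=|v_1|+\dots+|v_i|,\qquad m=m_p,\qquad \sigma=|r_p|,\qquad y=\sigma+Am, \tag{3.1}$$
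with $m_0=0$. The first inequality below is a matrix form of Kato's inequality [11].

**LEMMA 3.1.** *For every $r\in\mathbb C^n$,*
$$|r_i|+A|v_i|\le|r_{i-1}|,\qquad i=1,\dots,p, \tag{3.2}$$
*and*
$$\|m\|_A^2+2m^T\sigma\le\|d\|_D^2. \tag{3.3}$$

*Proof.* By the signs of the entries of $A$, we have $A|v_i|\le|Av_i|$. On $S_i$ we have $r_i=0$ and $r_{i-1}=Av_i$, which gives (3.2) there. Outside $S_i$ the vector $v_i$ vanishes, so $|Av_i|\le-A|v_i|$, and (3.2) follows from the triangle inequality.

Let $\Phi_i=\|m_i\|_A^2+2m_i^T|r_i|$. We have $|v_i|^T|r_i|=0$ and $|v_i|^TA|v_i|\le\|v_i\|_A^2$. Therefore
$$\Phi_i=\|m_{i-1}\|_A^2+2m_{i-1}^T\big(A|v_i|+|r_i|\big)+|v_i|^TA|v_i|\le\Phi_{i-1}+\|v_i\|_A^2 .$$
Summing and using (2.2) gives (3.3). ∎

**DEFINITION 3.2.** *A sequence of subdomains $\hat S_1,\dots,\hat S_q$* dominates *$S_1,\dots,S_p$ if there are indices $t_1\le\dots\le t_p$ with $S_i\subseteq\hat S_{t_i}$.*

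Every sequence dominates itself, and domination is preserved when both sequences are reversed.

**LEMMA 3.3.** *Let $m$ and $y$ be given by (3.1) for a sweep over $\hat S_1,\dots,\hat S_q$.*

(a) *If $S_i$ is contained in some $\hat S_t$, then $G_iy\le E_im$.*

(b) *If $\hat S_1,\dots,\hat S_q$ dominates $S_1,\dots,S_p$, then $By\le m$.*

*Proof.* Summing (3.2) over the steps after step $t$ gives $y-Am_t\le|r_t|$. Thus $y-Am_t\le0$ on $\hat S_t$, and
$$G_iy\le P_im_t\qquad\text{whenever }S_i\subseteq\hat S_t. \tag{3.4}$$
Since $I-P_i\ge O$, we have $P_im_t=E_iP_im_t\le E_im_t\le E_im$. This proves (a).

For (b), note that $By=s_p$, where $s_0=0$ and $s_i=G_iy+(I-P_i)s_{i-1}$. If $s_{i-1}\le m_{t_i}$, then (3.4) gives $s_i\le m_{t_i}$. The vectors $m_t$ increase with $t$, so induction gives $s_p\le m$. ∎

**LEMMA 3.4.** *If a real matrix $K$ satisfies $Ky\le m$ for the vectors in (3.1), then*
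$$\sigma^T(K+K^T-KAK^T)\sigma\le\|d\|_D^2 .$$

*Proof.* Let $h=K^T\sigma$. Multiplying the hypothesis by $\sigma^T$ gives $h^T\sigma\le m^T\sigma-h^TAm$. Hence
$$2h^T\sigma-\|h\|_A^2\le2m^T\sigma+\|m\|_A^2-\|m+h\|_A^2,$$
and (3.3) applies. ∎

## 4. Lumping the induced splitting

We first consider the sweep without symmetrization.

**THEOREM 4.1.** *Let $A$ be an irreducible symmetric $M$-matrix, and let $W$ be given by (2.6). Then*
$$|g^T(N-W)f|\le\|g\|_W\|f\|_A\qquad\text{for all }f,g\in\mathbb R^n. \tag{4.1}$$

*Proof.* Apply the sweep to $r=Md$, where $d=z+\mathrm i\varepsilon f$ and $\varepsilon>0$. Then $m\ge|d|\ge z$. Since $Az\ge0$,
$$\|m\|_A^2\ge\|z\|_A^2+2(m-z)^TAz\ge\|z\|_A^2 .$$
Also $\|d\|_D^2=\|z\|_A^2+\varepsilon^2\|f\|_A^2+2\operatorname{Re}d^*Nd$. Hence (3.3) gives
$$\sum_{j=1}^n2\Big(|d_j|\,|(Nd)_j|-\operatorname{Re}\overline{d_j}(Nd)_j\Big)\le\varepsilon^2\|f\|_A^2. \tag{4.2}$$
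Every term of the sum is nonnegative, and $Nd=Wz+\mathrm i\varepsilon Nf$.

If $W_{jj}=0$, the $j$th term is $2\varepsilon z_j|(Nf)_j|+O(\varepsilon^2)$. This forces $(Nf)_j=0$.

If $W_{jj}>0$, put $\alpha=f_j/z_j$ and $\beta=(Nf)_j/(W_{jj}z_j)$. The $j$th term is
$$2W_{jj}z_j^2\Big(\sqrt{(1+\varepsilon^2\alpha^2)(1+\varepsilon^2\beta^2)}-1-\varepsilon^2\alpha\beta\Big)=\varepsilon^2W_{jj}z_j^2(\alpha-\beta)^2+O(\varepsilon^4).$$

Dividing (4.2) by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain
$$\sum_{j:\,W_{jj}>0}\frac{((N-W)f)_j^2}{W_{jj}}\le\|f\|_A^2 .$$
The remaining entries of $(N-W)f$ are zero, so (4.1) follows from the Cauchy–Schwarz inequality. ∎

By (4.1), $\|f\|_D^2\ge\|f\|_A^2+2\|f\|_W^2-2\|f\|_A\|f\|_W$. Completing the square in two ways gives
$$W\preceq D,\qquad A\preceq2D. \tag{4.3}$$

For the symmetrized method there are bounds in the semidefinite order.

**THEOREM 4.2.** *Let $A$ be an irreducible symmetric $M$-matrix. Let $b\ge0$ be such that $g=\bar Bb>0$. Then*
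$$\operatorname{diag}(b/g)\preceq\bar M\preceq A+\operatorname{diag}\big((b-Ag)/g\big). \tag{4.4}$$
*In particular,*
$$\bar W\preceq\bar M\preceq\bar W+A. \tag{4.5}$$

*Proof.* The nonnegative matrix $\bar B\operatorname{diag}(b/g)$ fixes the positive vector $g$, so its spectral radius is one. This gives the lower bound in (4.4).

For the upper bound, split the symmetrized sweep applied to $b$ into its two halves:
$$h=Bb,\qquad b'=b-Ah=Nh,\qquad e=B^Tb',\qquad b''=b'-Ae=N^Te .$$
All four vectors are nonnegative, $g=h+e$, and $b''=b-Ag$.

Let $f\in\mathbb R^n$. Apply the reversed sweep to $M^Td$, where $d=e+\mathrm i\varepsilon f$, and let $m$ and $\sigma$ be as in (3.1). Then
$$m\ge e,\qquad \sigma=|b''+\mathrm i\varepsilon N^Tf|\ge b''.$$
Lemma 3.3(b) gives $B^T(\sigma+Am)\le m$. Multiplying by $b^T$, we get $h^T\sigma\le m^Tb'$. Using $\|m\|_A^2\ge2m^TAe-\|e\|_A^2$, we find
$$\begin{aligned}
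\|m\|_A^2+2m^T\sigma&\ge2m^Tb'+2m^T(\sigma-b'')-\|e\|_A^2\\
&\ge2h^T\sigma+2e^T(\sigma-b'')-\|e\|_A^2\\
&=2g^T(\sigma-b'')+2h^Tb''-\|e\|_A^2 .
\end{aligned}$$
Now $h^Tb''=e^TNh=e^Tb'=e^TM^Te$, so the last two terms add up to $\|e\|_D^2$. By (3.3), the left-hand side is at most $\|e\|_D^2+\varepsilon^2\|f\|_D^2$. Hence
$$2g^T\big(|b''+\mathrm i\varepsilon N^Tf|-b''\big)\le\varepsilon^2\|f\|_D^2 .$$

Let $\varepsilon\to0$. As in the previous proof, $(N^Tf)_j=0$ whenever $b''_j=0$, and
$$\sum_{j:\,b''_j>0}\frac{g_j}{b''_j}(N^Tf)_j^2\le\|f\|_D^2 .$$
Thus $(f^TNw)^2\le\|f\|_D^2\;w^T\operatorname{diag}(b''/g)w$ for all real $f$ and $w$. Taking $f=D^{-1}Nw$ and using (2.4) gives $\bar N\preceq\operatorname{diag}(b''/g)$, which is the upper bound.

For (4.5), take $b=\bar M\bar z$. Then $g=\bar z$ and $b\ge b-Ag=\bar W\bar z\ge0$. ∎

In general, finding $W$ or $\bar W$ exactly requires a Perron vector. The bounds (4.4), in contrast, come from a single symmetrized sweep applied to any positive vector. For two subdomains, or two colors, $W$ is explicit.

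*Example 4.3.* Let $Az=0$ and $p=2$. Let $\chi$ equal $z$ on $S_1\setminus S_2$, vanish on $S_2\setminus S_1$, and satisfy $A\chi=0$ on $S_1\cap S_2$. The sweep applied to $E_1A\chi$ has $v_1=\chi$ and $v_2=z-\chi$. Hence
$$W=\operatorname{diag}(E_1A\chi/z).$$
Thus $Wz$ is the flux of the discrete harmonic partition of unity into the overlap. For the periodic second difference matrix, an overlap across $\ell$ edges contributes a mass $1/\ell$ at one of its ends. In this case the relation $BWz=z$ is an algebraic form of Khasminskii's construction of an invariant measure from cycles [12].

*Example 4.4.* Without the sign condition, (4.5) fails even up to constants. For $\delta>0$ let
$$x^TAx=(2x_2-x_1-2x_4+x_3)^2+\delta(x_1-x_2)^2+\delta(x_3-x_4)^2 .$$
The null-space is spanned by $\mathbf 1=(1,1,1,1)^T$, so all proper principal submatrices are definite. Take $S_1=\{1,2\}$ and $S_2=\{3,4\}$. Then $D$ is the block diagonal of $A$. Relations (2.4) and (2.5) do not use signs. Together with $A\preceq2D$ and $\bar N\preceq D$, they give $D/4\preceq\bar M\preceq3D$.

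Suppose that $c^{-1}\Delta\preceq\bar M\preceq c(\Delta+A)$ for a nonnegative diagonal matrix $\Delta$. With $w=(2,1,2,1)^T$,
$$\tfrac12\le\|\mathbf 1\|_{\bar M}^2\le c\|\mathbf 1\|_\Delta^2\le c\|w\|_\Delta^2\le c^2\|w\|_{\bar M}^2\le6c^2\delta .$$
Hence $c\to\infty$ as $\delta\to0$.

## 5. Convergence to the heat flow

We begin with a bound on the differences of consecutive powers of $T$. For general products of orthogonal projections such bounds are known with a constant depending on the number of factors; see [1].

**LEMMA 5.1.** *For all $j\ge0$, $\|(I-T)T^j\|_A\le3/(j+1)$.*

*Proof.* Write $2M=D+A+(N-W)-(N-W)^T$. By (4.1) and (4.3), for real $d$ and $e$,
$$|e^TMd|\le\tfrac12(1+2+2\sqrt2)\|e\|_D\|d\|_D\le3\|e\|_D\|d\|_D .$$
If $d=(I-T)u$ and $e=(I-T^*)w$, then $e^TMd=\langle(I-T)u,w\rangle$. Therefore
$$\begin{aligned}
(j+1)\,|\langle(I-T)T^ju,w\rangle|&=\Big|\sum_{l=0}^j\langle(I-T)T^lu,(T^*)^{j-l}w\rangle\Big|\\
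&\le3\sum_{l=0}^j\|(I-T)T^lu\|_D\,\|(I-T^*)(T^*)^{j-l}w\|_D .
\end{aligned}$$
Apply the Cauchy–Schwarz inequality. By (2.3), the two resulting sums of squares telescope, and they are at most $\|u\|_A^2$ and $\|w\|_A^2$. ∎

**THEOREM 5.2.** *Let $A$ be an irreducible symmetric $M$-matrix. Let $T$ be the multiplicative Schwarz iteration matrix with exact solves for any covering sequence of subdomains, and let $H$ be given by (2.6). Then*
$$\|T^k-H^k\|_A\le\frac7{\sqrt k},\qquad k=1,2,\dots. \tag{5.1}$$

*Proof.* We have $T-H=(A+W)^{-1}(N-W)(I-T)$, and hence
$$\langle(T-H)u,w\rangle=((I-H)w)^T(N-W)(I-T)u .$$
Let $F=(H(I-H))^{1/2}$ on $\mathcal X$. Since $W(I-H)=AH$, we have $\|(I-H)w\|_W=\|Fw\|_A$. Theorem 4.1 now gives
$$|\langle(T-H)u,w\rangle|\le\|Fw\|_A\|(I-T)u\|_A .$$
Consequently there is an operator $C$ on $\mathcal X$ with
$$T-H=FC(I-T),\qquad\|C\|_A\le1. \tag{5.2}$$
Put $F_l=H^lF$. Telescoping gives
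$$T^k-H^k=\sum_{j=0}^{k-1}F_{k-1-j}\,C\,(I-T)T^j. \tag{5.3}$$

For $0\le t\le1$ and integers $l\ge0$,
$$t^{2l+1}(1-t)\le\frac1{4(l+1)},\qquad t^{2l+1}(1-t)^3\le\frac1{(l+2)^3}. \tag{5.4}$$
Both follow by evaluating at the maximum and using $(1+a/s)^s\ge1+a$, with $s=2l+1$ and $a=1$ or $3$. Since $H$ is self-adjoint,
$$\|F_l\|_A\le\tfrac12(l+1)^{-1/2},\qquad\|F_l-F_{l+1}\|_A\le(l+2)^{-3/2}.$$

Let $\nu=\lceil k/2\rceil$. By Lemma 5.1, the terms of (5.3) with $j\ge\nu$ contribute at most
$$\frac6k\sum_{j=\nu}^{k-1}\frac1{2\sqrt{k-j}}\le\frac6k\sqrt{k-\nu}\le\frac{3\sqrt2}{\sqrt k}.$$
By summation by parts, the terms with $j<\nu$ add up to
$$F_{k-1}C-F_{k-\nu}CT^\nu+\sum_{j=1}^{\nu-1}(F_{k-1-j}-F_{k-j})CT^j .$$
As $\|T\|_A\le1$ and $k-\nu+1\ge k/2$, the norm of this expression is at most
$$\frac1{2\sqrt k}+\frac1{2\sqrt{k-\nu+1}}+\int_{k-\nu+1}^kt^{-3/2}\,dt\le\frac{5\sqrt2-3}{2\sqrt k}.$$
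The two constants have sum less than $7$. ∎

**COROLLARY 5.3.** *Under the same hypotheses,*
$$\Big|\,\|T^k\|_A-\Big(\frac{\tau_1}{1+\tau_1}\Big)^k\Big|\le\frac7{\sqrt k}. \tag{5.5}$$
*For fixed $0<\delta<1$, the least $k$ with $\|T^k\|_A\le\delta$ is $\tau_1\log(1/\delta)+O(\sqrt{\tau_1})$ as $\tau_1\to\infty$. The implied constant depends only on $\delta$.*

*Proof.* The first statement follows from (5.1). For $k=\tau_1\log(1/\delta)+c\sqrt{\tau_1}+O(1)$ with fixed $c$, the power in (5.5) equals $\delta(1-c/\sqrt{\tau_1})+O(1/\tau_1)$. If $|c|>7/(\delta\sqrt{\log(1/\delta)})$ and $\tau_1$ is large, then $\delta-\|T^k\|_A$ has the sign of $c$. Finally, $\|T^k\|_A$ is nonincreasing in $k$. ∎

*Remark 5.4.* The order $k^{-1/2}$ in (5.1) is optimal, even if $H^k$ is replaced by any self-adjoint operator on $\mathcal X$. Let $A$ be the periodic second difference matrix, and let $S_i=\{i\}$. Substitution shows that $(\zeta^j)_{j=1}^n$ is an eigenvector of $T$ whenever $\zeta^{n-2}(2\zeta-1)=1$. The eigenvalue is $\psi(\zeta)=\zeta^2/(2\zeta-1)$.

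As $n\to\infty$, these roots accumulate at every point of the unit circle. Otherwise the functions $\zeta^{n-2}(2\zeta-1)$, for large $n$, would omit the values $0$ and $1$ in a small disk centered on the circle. By Montel's theorem they would form a normal family there. This is impossible, since they tend to zero inside the circle and to infinity outside.

Now $\log\psi(e^{\mathrm it})=-t^2+\mathrm it^3+O(t^4)$. With $t=k^{-1/2}$ we get $\operatorname{Im}\psi(e^{\mathrm it})^k=e^{-1}k^{-1/2}+O(1/k)$. The distance from $T^k$ to a self-adjoint operator is at least the imaginary part of any eigenvalue of $T^k$, which proves the claim.

## 6. The convergence factor

The numbers $\bar\tau_j$ and $\tau_j$ also locate the individual eigenvalues.

**THEOREM 6.1.** *Let $A$ be an irreducible symmetric $M$-matrix, and let $\bar\lambda_1\ge\dots\ge\bar\lambda_{n'}$ be the eigenvalues of $\bar T$ on $\mathcal X$. Then*
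$$\bar\tau_j\le\frac1{1-\bar\lambda_j}\le\bar\tau_j+1,\qquad j=1,\dots,n'. \tag{6.1}$$
*In particular, this holds for $\bar\lambda_1=\gamma(\bar T)=\|T\|_A^2$.*

*Proof.* By (4.5) and (2.5), $t\bar W+(1-t)A\preceq\bar M\preceq\bar W+A$ for $0<t<1$. All three matrices are definite. The ordered eigenvalues of $K^{-1}A$ do not increase when a definite matrix $K$ increases [17, Theorem 3.6]. Hence $t\bar\tau_j+1-t\le1/(1-\bar\lambda_j)\le\bar\tau_j+1$. Let $t\to1$. ∎

For $T$ itself we reduce the problem to a nearly Hermitian matrix and use an argument of Kahan [10].

**THEOREM 6.2.** *Let $A$ be an irreducible symmetric $M$-matrix. Write the eigenvalues of $T$ on $\mathcal X$ as $\lambda_j=\xi_j^2/(1+\xi_j^2)$, with $\operatorname{Re}\xi_1\ge\dots\ge\operatorname{Re}\xi_{n'}\ge0$. Then*
$$|\operatorname{Im}\xi_j|\le\tfrac12,\qquad|\operatorname{Re}\xi_j-\sqrt{\tau_j}|\le\tfrac12(\log_2n+3). \tag{6.2}$$
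*The convergence factor $\gamma=\gamma(T)$ satisfies*
$$\sqrt{\tau_1}-\tfrac12(\log_2n+3)\le\sqrt{\frac\gamma{1-\gamma}}\le\sqrt{\tau_1}+\tfrac32. \tag{6.3}$$

*Proof.* We work in an orthonormal basis of $\mathcal X$. Let $Y=(H(I-H)^{-1})^{1/2}$, which has the eigenvalues $\sqrt{\tau_j}$. By (5.2),
$$T(I-T)^{-1}=Y^2+(I-H)^{-1}(T-H)(I-T)^{-1}=Y(Y+C).$$
Hence the matrices
$$Z=\begin{bmatrix}O&Y\\Y+C&O\end{bmatrix},\qquad Z_0=\begin{bmatrix}O&Y\\Y&O\end{bmatrix}$$
have the eigenvalues $\pm\xi_j$ and $\pm\sqrt{\tau_j}$, respectively. We have $\|Z-Z^*\|\le1$ and $\|\frac12(Z+Z^*)-Z_0\|\le\frac12$. This gives $|\operatorname{Im}\xi_j|\le\frac12$ and $\operatorname{Re}\xi_1\le\sqrt{\tau_1}+\frac12$.

Let $U$ be the strictly upper triangular part of a Schur form $Q^*ZQ$. It is also the strictly upper triangular part of $Q^*(Z-Z^*)Q$. Repeated bisection of the index set writes $U$ as a sum of $L=\lceil\log_2(2n')\rceil\le\log_2n+2$ matrices $U_l$. Each $U_l$ is block diagonal, and each of its nonzero blocks has the form $\left[\begin{smallmatrix}O&X\\O&O\end{smallmatrix}\right]$, where $X$ is a submatrix of $Q^*(Z-Z^*)Q$. Thus $\|U_l+U_l^*\|\le1$.

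The diagonal matrix with entries $\pm\operatorname{Re}\xi_j$ therefore differs from $Q^*Z_0Q$ by at most $(L+1)/2$ in norm. The ordered eigenvalues of two Hermitian matrices differ by at most the norm of their difference [9, section 4.3]. This proves (6.2).

Finally, let $\lambda=\xi^2/(1+\xi^2)$ with $\xi\ne0$ and $|\operatorname{Im}\xi|\le\frac12$. Then
$$\frac{|\lambda|}{1-|\lambda|}=\frac{|\xi|^2}{|1+\xi^2|-|\xi|^2}=\frac{|\xi|^2\,(|1+\xi^2|+|\xi|^2)}{1+2|\xi|^2-4(\operatorname{Im}\xi)^2}.$$
The middle expression is at least $|\xi|^2$, and the last is at most $|\xi|^2+\frac12$. So $|\lambda|/(1-|\lambda|)$ lies between $(\operatorname{Re}\xi)^2$ and $(\operatorname{Re}\xi)^2+\frac34$, as it also does for $\xi=0$. Together with the bounds on $\operatorname{Re}\xi_1$, this gives (6.3). ∎

In particular, $(1-\gamma(T))\,\tau_1\to1$ along any family of problems with $\tau_1/\log^2n\to\infty$. We have not determined whether the logarithm in (6.3) can be reduced. The estimates (5.5) and (6.1) do not involve the dimension.

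## 7. Inexact local solvers

A local solver consisting of a fixed number of inner Gauss–Seidel or multiplicative Schwarz sweeps only produces a longer sequence of subdomains. All the results above apply to that sequence.

For other solvers, the decrease of energy in one sweep is still determined up to a constant factor. For linear solvers, estimates of this kind can be derived from [21]. The following direct argument also allows nonlinear solvers, such as conjugate gradients.

**THEOREM 7.1.** *Let $A$ be an irreducible symmetric $M$-matrix, and let $0\le\eta<1$. Let $u_0,\dots,u_p$ be successive errors such that $u_i-u_{i-1}$ is supported in $S_i$ and $\|P_iu_i\|_A\le\eta\|P_iu_{i-1}\|_A$. Put $c=(1+\eta)/(1-\eta)$. Then*
$$\|u_0\|_A^2-\|u_p\|_A^2\ge\frac{\|u_0\|_A^2}{c(\bar\tau_1+1)} .$$
*If $\bar\tau_1>0$ and $u_0$ is an eigenvector of $\bar T$ for $\bar\lambda_1$, the left-hand side is at most $c\|u_0\|_A^2/\bar\tau_1$.*

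*Proof.* Write $u_i=(I-P_i)u_{i-1}+w_i$, with $w_i=P_iu_i$, and let $x_i=P_iu_{i-1}$. For a tuple of vectors put $\|x\|^2=\sum_i\|x_i\|_A^2$. For arbitrary $u_0$ and arbitrary $w_i$ supported in $S_i$, this recursion is linear in $(u_0,w)$ and satisfies
$$\|u_0\|_A^2-\|u_p\|_A^2=\|x\|^2-\|w\|^2 .$$
Let $x^0$ be the tuple produced by $(u_0,0)$. The identity applied to $(0,w)$ gives $\|x-x^0\|\le\|w\|$. Since $\|w\|\le\eta\|x\|$, the number $\|x\|^2-\|w\|^2$ lies between $\|x^0\|^2/c$ and $c\|x^0\|^2$. Finally, $\|x^0\|^2=\langle(I-\bar T)u_0,u_0\rangle$, and Theorem 6.1 applies. ∎

## 8. Varying the overlap and the number of blocks

A sequence of subdomains is replaced by a dominating one when we enlarge subdomains, merge consecutive blocks, insert additional solves, or replace inner Gauss–Seidel sweeps by an exact solve. We show that, for a singular $M$-matrix, such changes can slow the nonsymmetrized iteration only by error terms of the kind found above. For nonsingular $M$-matrices, comparisons in weighted max norms are given in [2].

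**THEOREM 8.1.** *Let $A$ be an irreducible singular symmetric $M$-matrix. Let $\hat T$ belong to a sequence of subdomains which dominates that of $T$. Then*
$$\|\hat T^k\|_A\le\|T^k\|_A+\frac{24}{\sqrt k},\qquad k=1,2,\dots,$$
*and the convergence factors $\hat\gamma=\gamma(\hat T)$ and $\gamma=\gamma(T)$ satisfy*
$$\sqrt{\frac{\hat\gamma}{1-\hat\gamma}}\le\sqrt{\frac\gamma{1-\gamma}}+\tfrac12\log_2n+8 .$$

*Proof.* Hats refer to the dominating sweep. Let $W'=\operatorname{diag}(N^Tz/z)$ and $\tau_1'$ belong to $T^*$. We claim that
$$\|f\|_{\hat W}\le\|f\|_{W'}+5\|f\|_A\qquad\text{for all }f\in\mathbb R^n. \tag{8.1}$$

We first need a rough bound on $\hat W$. Apply the reversed dominating sweep to $\hat M^Td$, with $d$ real, so that $\sigma=|\hat N^Td|$. Lemmas 3.3(b) and 3.4, with $K=B^T$, give $\sigma^T\bar B\sigma\le\|d\|_{\hat D}^2$. Since $\bar B\ge O$, this implies $\hat N\bar B\hat N^T\preceq\hat D$, or equivalently $\hat N^T\hat D^{-1}\hat N\preceq\bar M$. By (4.3), (2.4), and (2.5),
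$$\hat W\preceq\hat D\preceq4(A+\hat N^T\hat D^{-1}\hat N)\preceq8\bar M .$$
Let $u=B\hat Wf$. By (4.3) and the last bound,
$$\|u\|_A^2\le2\|u\|_D^2=2f^T\hat W\bar B\hat Wf\le16\|f\|_{\hat W}^2 .$$

Next apply the dominating sweep to $\hat Mz=\hat Wz\ge0$. Its corrections are nonnegative, so $m=z$ and $y=\hat Wz$. Lemma 3.3(b) gives $B\hat Wz\le z$. By the Cauchy–Schwarz inequality,
$$u_j^2\le z_j\sum_lB_{jl}\hat W_{ll}f_l^2/z_l .$$
Multiply by $W'_{jj}$ and sum over $j$. Since $B^TW'z=z$, we obtain $\|u\|_{W'}\le\|f\|_{\hat W}$.

Theorem 4.1 for the reversed sweep now gives
$$\begin{aligned}
\|f\|_{\hat W}^2=f^TMu&=u^TW'f+u^T(N^T-W')f+u^TAf\\
&\le\|f\|_{\hat W}\big(\|f\|_{W'}+\|f\|_A+4\|f\|_A\big).
\end{aligned}$$
This proves (8.1). By (2.7), $\sqrt{\hat\tau_1}\le\sqrt{\tau_1'}+5$.

The second assertion follows from (6.3) for $\hat T$ and $T^*$, because $\gamma(T^*)=\gamma(T)$. For the first, let $t=s^2/(1+s^2)$. By (5.4), the derivative of $t^k$ with respect to $s\ge0$ is
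$$2k\,t^{k-1/2}(1-t)^{3/2}\le2/\sqrt k .$$
Apply (5.5) to $\hat T$ and $T^*$, and use $\|(T^*)^k\|_A=\|T^k\|_A$. The resulting constant is $7+10+7=24$. ∎

## 9. Comparison with additive Schwarz

Let $M_{AS}^{-1}=\sum_iG_i$, which is definite [17, Theorem 4.2]. Let $\Lambda$ be the largest eigenvalue of $M_{AS}^{-1}A$, and let $\kappa$ be the ratio of $\Lambda$ to the smallest positive eigenvalue. For general definite matrices, Griebel and Oswald [8] bound $1/(1-\|T\|_A^2)$ by a quantity of order $\kappa\Lambda\log^2(2p)$, and a logarithmic loss is unavoidable [18]. For $M$-matrices both extra factors disappear.

**THEOREM 9.1.** *Let $A$ be an irreducible symmetric $M$-matrix. Let $\hat T$ belong to any sweep such that each of $S_1,\dots,S_p$ is contained in one of its subdomains, in any order. Then*
$$\|\hat T\|_A^2\le\frac\kappa{\kappa+1}. \tag{9.1}$$
*Moreover, the matrix $\bar W$ of the sequence $S_1,\dots,S_p$ satisfies*
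$$\frac1{3\Lambda}(\bar W+A)\preceq M_{AS}\preceq4(\bar W+A). \tag{9.2}$$

*Proof.* Let $K=M_{AS}^{-1}/\Lambda$, so that $K\ge O$ and $KAK\preceq K$. Testing $\sum_i\|P_iu\|_A^2\le\Lambda\|u\|_A^2$ with the coordinate vectors gives $\sum_iE_i\le\Lambda I$.

Apply the reverse of the sweep of $\hat T$ to $\hat M^Td$, with $d$ real. Lemma 3.3(a) gives $Ky\le m$. Lemma 3.4 then gives $\sigma^TK\sigma\le\|d\|_{\hat D}^2$, where $\sigma=|\hat N^Td|$. Hence $\hat NK\hat N^T\preceq\hat D$, that is,
$$\hat N^T\hat D^{-1}\hat N\preceq\Lambda M_{AS}.$$
By (2.4), the symmetrized preconditioner of $\hat T$ is at most $A+\Lambda M_{AS}$. The smallest positive eigenvalue of $(A+\Lambda M_{AS})^{-1}A$ is $1/(1+\kappa)$, and (9.1) follows.

Taking $\hat T=T$ and using (4.5), we get $\bar W+A\preceq2A+\Lambda M_{AS}\preceq3\Lambda M_{AS}$.

For the other inequality, let $d=\sum_iv_i$ be real, as in (2.1), and let $s=M_{AS}d$. Then
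$$\|d\|_{M_{AS}}^2=\sum_iv_i^Ts\le\sum_i\|v_i\|_A(s^TG_is)^{1/2}\le\|d\|_D\|d\|_{M_{AS}} .$$
Thus $M_{AS}\preceq D\preceq4\bar M\preceq4(\bar W+A)$. ∎

The bound (9.1) applies to each sweep separately. The order and the number of repetitions may therefore change from one sweep to the next.

## 10. Two-level schemes

Let $V_0$ be any subspace with $V_0+\mathcal N(A)\ne\mathbb R^n$. No sign condition is placed on its basis or on the coarse matrix. Let $P_0$ be the orthogonal projection of $\mathcal X$ onto the image of $V_0$. We consider the symmetrized two-level iteration $\bar T_c=(I-P_0)\bar T(I-P_0)$ of [17, section 9], and define
$$\kappa_0=\max_{u\notin\mathcal N(A)}\ \min_{v\in V_0+\mathcal N(A)}\frac{\|u-v\|_{\bar W}^2+\|u-v\|_A^2}{\|u\|_A^2}.$$
A bound on $\kappa_0$ is a weighted approximation and stability property. Properties of this form are the usual sufficient conditions for two-level convergence [4], [6], [19]. With the weight $\bar W$, the property is also necessary.

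**THEOREM 10.1.** *Let $A$ be an irreducible symmetric $M$-matrix. Then*
$$\frac{\kappa_0}2\le\frac1{1-\gamma(\bar T_c)}\le\kappa_0. \tag{10.1}$$
*Let $0\le l<n'$. Every coarse space of dimension $l$ has $1/(1-\gamma(\bar T_c))\ge\bar\tau_{l+1}$. The space spanned by eigenvectors of $\bar Wu=\tau Au$ for $\bar\tau_1,\dots,\bar\tau_l$ has $1/(1-\gamma(\bar T_c))\le\bar\tau_{l+1}+1$.*

*Proof.* For $K\succ O$ let
$$\phi(K)=\max\frac{(r^Tu)^2}{(r^TK^{-1}r)\,\|u\|_A^2},$$
where $u\notin\mathcal N(A)$, and $r\ne0$ is orthogonal to $V_0+\mathcal N(A)$ in the Euclidean sense. These vectors $r$ are exactly the vectors $Aw$ with $w\in\mathcal X$, $w\ne0$, and $P_0w=0$.

Maximizing first over $u$ gives
$$\phi(K)=\max_{P_0w=0,\ w\ne0}\frac{\|w\|_A^2}{\langle K^{-1}Aw,w\rangle},$$
and so $\phi(\bar M)=1/(1-\gamma(\bar T_c))$. Maximizing first over $r$ gives $\phi(\bar W+A)=\kappa_0$. This duality is the two-grid identity of [5].

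The function $\phi$ is monotone and positively homogeneous. By (4.5) and (2.5), $\frac12(\bar W+A)\preceq\bar M\preceq\bar W+A$, which proves (10.1).

If $\dim V_0=l$, the Courant–Fischer theorem gives $\gamma(\bar T_c)\ge\bar\lambda_{l+1}$, and (6.1) applies. For the stated eigenvectors, $P_0w=0$ implies $\langle(I-\bar H)w,w\rangle\ge\|w\|_A^2/(1+\bar\tau_{l+1})$. Hence $\kappa_0\le1+\bar\tau_{l+1}$. ∎

The optimal coarse space of a given dimension is known to consist of eigenvectors of the pencil $(A,\bar M)$ [22], where $\bar M$ is in general dense and given only implicitly. By Theorem 10.1, replacing $\bar M$ by the diagonal matrix $\bar W$ in that pencil increases $1/(1-\gamma(\bar T_c))$ by at most one.

## REFERENCES

[1] C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory, 205 (2016), pp. 133–148.

[2] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, *Algebraic theory of multiplicative Schwarz methods*, Numer. Math., 89 (2001), pp. 605–639.

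[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] V. Dolean, F. Nataf, R. Scheichl, and N. Spillane, *Analysis of a two-level Schwarz method with coarse spaces based on local Dirichlet-to-Neumann maps*, Comput. Methods Appl. Math., 12 (2012), pp. 391–414.

[5] R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, *On two-grid convergence estimates*, Numer. Linear Algebra Appl., 12 (2005), pp. 471–494.

[6] J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high contrast media: Reduced dimension coarse spaces*, Multiscale Model. Simul., 8 (2010), pp. 1621–1644.

[7] P. R. Garabedian, *Estimation of the relaxation factor for small mesh size*, Math. Tables Aids Comput., 10 (1956), pp. 183–185.

[8] M. Griebel and P. Oswald, *On the abstract theory of additive and multiplicative Schwarz algorithms*, Numer. Math., 70 (1995), pp. 163–180.

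[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, UK, 1985.

[10] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc., 48 (1975), pp. 11–17.

[11] T. Kato, *Schrödinger operators with singular potentials*, Israel J. Math., 13 (1972), pp. 135–148.

[12] R. Z. Khasminskii, *Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations*, Theory Probab. Appl., 5 (1960), pp. 179–196.

[13] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, preprint, arXiv:2606.18404, 2026.

[14] Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *A sharp convergence estimate for the method of subspace corrections for singular systems of equations*, Math. Comp., 77 (2008), pp. 831–850.

[15] I. Marek and D. B. Szyld, *Comparison theorems for the convergence factor of iterative methods for singular matrices*, Linear Algebra Appl., 316 (2000), pp. 67–87.

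[16] R. Nabben, *Comparisons between multiplicative and additive Schwarz iterations in domain decomposition methods*, Numer. Math., 95 (2003), pp. 145–162.

[17] R. Nabben and D. B. Szyld, *Schwarz iterations for symmetric positive semidefinite problems*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 98–116.

[18] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[19] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[20] R. S. Varga, *Orderings of the successive overrelaxation scheme*, Pacific J. Math., 9 (1959), pp. 925–939.

[21] J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc., 15 (2002), pp. 573–597.

[22] J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017), pp. 591–721.
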